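# WHERE THE MEDIAN FORMULA STICKS: LEVELINGS AND ROF DENOISING WITH LARGE WINDOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applying the Li–Osher median formula pixel by pixel can stop short of the ROF minimizer. We determine where it stops for a continuous periodic image with independent, identically distributed, symmetric unimodal noise. The weights are regular and translation invariant, and their radius $R$ on a grid of $N^d$ pixels satisfies $(\log N)^{1/d}\ll R\ll N$. In the limit, and in the maximum norm, the stopping points correspond exactly to the morphological levelings of the clean image that lie within an explicit distance $\gamma$ of it. We identify the leveling selected by each continuous starting image, and show that the worst distance to the ROF minimizer tends to $\gamma$. By contrast, sweeps of checkerboard type started from the noisy data reach the minimizer in the limit. Except at one critical parameter value, they attain accuracy $\varepsilon$ at every pixel in $O(\log(1/\varepsilon))$ sweeps.

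**Key words.** Median formula, TV denoising, coordinate descent, levelings, random field Ising model.

**AMS subject classifications.** 94A08, 68U10, 90C25, 60K35.

## 1. Introduction

Given $u_1\le\dots\le u_n$ and weights $w_j\ge0$, Li and Osher [1] proved that
$$\arg\min_{y}\ \sum_{j=1}^n w_j|y-u_j|+\lambda(y-f)^2=\operatorname{median}\{u_1,\dots,u_n,p_0,\dots,p_n\},\tag{1.1}$$
where $p_m=f+\frac1{2\lambda}\big(\sum_{j>m}w_j-\sum_{j\le m}w_j\big)$. They used (1.1) to minimize, one pixel at a time, the weighted Rudin–Osher–Fatemi (ROF) energy [2]
$$E(u)=\frac W2\sum_{i,j}k(i-j)|u_i-u_j|+\lambda\sum_i(u_i-f_i)^2,\qquad \sum_jk(j)=1.\tag{1.2}$$

Call $u$ a *sticking point* if no such update changes it. The minimizer $u^*$ is one. Although [1, Theorem 3.2] asserts convergence to $u^*$, there are usually others, as [1, Remark 3.2] acknowledges. Yet the experiments in [1] come close to $u^*$. We ask: *on a noisy image, what are the sticking points, and which one does the iteration find?*

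We answer this for large windows, with $f=g+\xi$, where $g$ is continuous and the noise $\xi$ is symmetric and unimodal. The answer involves the number
$$\gamma=\max_{s\ge0}\Big\{\frac W{2\lambda}\,\mathbb P(|\xi_i|\le s)-s\Big\}.\tag{1.3}$$
A *leveling* of $g$ [3, 4] is a continuous function $v$ that is locally constant on $\{v\ne g\}$. Theorem 2.1 shows that the sticking points are asymptotically the levelings with $\|v-g\|_\infty\le\gamma$, combined with the noise through a three-term median. Theorem 3.2 shows that sweeps started from $f$ select the correct one, $v=g$. That theorem is local and nonasymptotic, so it also applies away from the edges of a discontinuous image.

The failure of coordinate descent for total variation is discussed in [5], and [6] estimates the distance from the limit of a subspace correction method to the minimizer. The recent pointwise results [7, 8] concern exact minimizers. Median filters without a fidelity term approximate mean curvature motion; see [9, 10]. We know of no earlier description of the sticking points for noisy data, nor of a link between them and levelings.

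The level sets of (1.2) are Ising models [11, 12]. Accordingly, $\gamma$ is the coercive field of the mean-field random field Ising model, and the condition for $\gamma=0$ is its known critical disorder [13]. A single level can stick even on the unstable branch of that model [14]. We exclude this by using the nesting of the levels. We also borrow the sliding method [15], compactly supported subsolutions as used for bistable equations [16], and the ball-growing argument of graph partitioning [17].

## 2. The main theorem

The pixels form the torus $\Lambda=(\mathbb Z/N\mathbb Z)^d$, $d\ge1$, and $x_i=i/N\in\mathbb T^d$. Distances are in the maximum norm. The *window* of $i$ is $\{j:|j-i|\le R\}$. Fix $W,\lambda,\kappa>0$. We assume throughout:

**(K)** The kernel $k\ge0$ is even, has sum $1$, and vanishes at $0$ and for $|j|>R$. Moreover $k\le\kappa R^{-d}$, and $\sum_j|k(j+e)-k(j)|\le\kappa/R$ for $|e|=1$.

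**(N)** The data are $f_i=g_i+\xi_i$, with $g_i$ deterministic. The $\xi_i$ are independent, with a fixed density $\varphi$ that is even, continuous, and strictly decreasing on $[0,\infty)$.

Uniform weights on a square or disc satisfy (K). Gaussian, Laplace and Cauchy noise satisfy (N). In this section we also assume:

**(L)** We have $g_i=g(x_i)$ for a fixed continuous $g$ on $\mathbb T^d$, with modulus of continuity $\omega$. As $N\to\infty$, $R/N\to0$ and $R^d/\log N\to\infty$.

Let $\Phi$ be the distribution function of the noise, and put
$$a=\frac W{2\lambda},\qquad P(s)=a(2\Phi(s)-1),\qquad q(s)=s-P(s),$$
with $P(\pm\infty)=\pm a$. The function $q$ is odd, and strictly convex on $[0,\infty)$. Let $\alpha\ge0$ be the maximizer in (1.3). Then $q(\mp\alpha)=\pm\gamma$, and $q$ strictly decreases on $[-\alpha,\alpha]$ and strictly increases on either side. For $h\ge0$, let $s_h$ be the largest root of $q(s)=h$. We have
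$$\gamma>0\iff W\varphi(0)>\lambda .$$
In that case $0<\alpha<s_0$. Otherwise $\alpha=s_0=0$.

Set $\psi_-(s)=\min_{y\ge s}q(y)$ and $\psi_+(s)=\max_{y\le s}q(y)$. For $|v-g|\le\gamma$ define
$$U[v]_i=\operatorname{median}\{v(x_i),\ g_i+\psi_-(\xi_i),\ g_i+\psi_+(\xi_i)\}.\tag{2.1}$$
In particular, $U[v]_i=v(x_i)$ whenever $|\xi_i|\le\alpha$.

Let $\mathcal L$ be the set of levelings $v$ of $g$ with $|v-g|\le\gamma$. For a continuous *marker* $\rho$, define the reconstructions
$$v^-(x)=\sup_\pi\min\{\rho(\pi(0)),\min_\pi g\},\qquad v^+(x)=\inf_\pi\max\{\rho(\pi(0)),\max_\pi g\},$$
where $\pi$ runs over continuous paths ending at $x$. The leveling with marker $\rho$, denoted $\operatorname{Lev}(\rho)$, equals $v^-$ where $\rho\le g$ and $v^+$ where $\rho\ge g$. Both equal $g$ where $\rho=g$.

An *iteration* applies (1.1) to the pixels in any order that visits each of them infinitely often.

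**THEOREM 2.1.** *Assume (K), (N) and (L). Almost surely, the following hold as $N\to\infty$.*

*(a) The Hausdorff distance, in $\|\cdot\|_\infty$, between the set of sticking points and $\{U[v]:v\in\mathcal L\}$ tends to $0$.*

*(b) For every continuous $r$, any iteration started from $u_i=r(x_i)$ ends at a sticking point $u$ with*
$$\|u-U[\operatorname{Lev}(\rho)]\|_\infty\to0,\qquad \rho=\operatorname{median}\{r,\ g-\gamma,\ g+\gamma\}.$$

The noise fields for different $N$ may be coupled arbitrarily. The problem is invariant under $(u,g,\xi)\mapsto(-u,-g,-\xi)$. We impose each probabilistic estimate on both $\xi$ and $-\xi$, so one-sided arguments suffice. Unless stated otherwise, positive constants $C,c$ depend only on $d,\kappa,a,\varphi$.

Write $M_i(u)$ for the updated value at $i$. For $S\subset\Lambda$ put $H[S]=a(2k*1_S-1)$. This is increasing in $S$, and it is $(a\kappa/R)$-Lipschitz on $\Lambda$ by (K). Call $S$ *stable at level $t$* if $f+H[S]>t$ on $S$.

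**LEMMA 2.2.** *Every iteration ends at a sticking point after finitely many changes, and*
$$M_i(u)>t\iff f_i+H[\{u>t\}](i)>t.\tag{2.2}$$
*If $S$ is stable at level $t$, the inclusion $S\subset\{u>t\}$ is preserved by all updates.*

*Proof.* By (1.1), each value that occurs is an initial value or one of finitely many possible numbers $p_m$. Each change strictly lowers $E$, so there are finitely many changes. The right derivative at $t$ of the strictly convex function minimized at pixel $i$ is $2\lambda\big(t-f_i-H[\{u>t\}](i)\big)$. This gives (2.2), and the last claim follows from the monotonicity of $H$. □

For independent $Y_j\in[-a,a]$, Hoeffding's inequality [18] and $\sum k^2\le\kappa R^{-d}$ give
$$\mathbb P\Big(\Big|\sum_jk(i-j)(Y_j-\mathbb EY_j)\Big|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2R^d}{2a^2\kappa}\Big).\tag{2.3}$$
For $b:\Lambda\to[-\infty,\infty]$ let $X[b]=\{j:\xi_j+b_j>0\}$. If $b$ is deterministic, then $\mathbb EH[X[b]]=k*P(b)$.

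**LEMMA 2.3.** *Let $\mathcal B$ consist of all real $b$ with $|b_i-b_j|\le\omega(|i-j|/N)+a\kappa|i-j|/R$ for all $i,j$. Almost surely,*
$$\delta_N:=\sup_{b\in\mathcal B}\|H[X[b]]-k*P(b)\|_\infty\to0.$$

*Proof.* Fix an integer $m$, and cut the window of $i$ into $(2m)^d$ boxes of diameter at most $R/m$. For large $N$ and all $b\in\mathcal B$, $\Phi(b)$ varies by at most $C/m$ on each box. Hence $b'\le b\le b''$ on the window, where $\Phi(b')$ and $\Phi(b'')$ are constant on boxes, take values in $\{0,\frac1m,\dots,1\}$, and differ by at most $C/m$.

The number of such brackets does not depend on $N$. Apply (2.3) with $\eta=1/m$ to every bracket and every $i$. By (L), the failure probabilities are summable in $N$. Monotonicity now gives $\limsup\delta_N\le C/m$ almost surely. □

**LEMMA 2.4.** *Suppose $\delta_N\to0$. Every sequence of sticking points with $N\to\infty$ has a subsequence along which $\|u-U[v]\|_\infty\to0$, where $|v-g|\le\gamma$ and $v$ has modulus of continuity $\omega$.*

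*Proof.* Put $H^t=H[\{u>t\}]$ and $b^t=g-t+H^t\in\mathcal B$. By (2.2), $\{u>t\}=X[b^t]$, so
$$\|H^t-k*P(b^t)\|_\infty\le\delta_N.\tag{2.4}$$
Let $T_i(s)$ be the value of $M_i(u)$ when $f_i$ is replaced by $g_i+s$. Then $u_i=T_i(\xi_i)$, and
$$T_i(s)>t\iff s+b_i^t>0.\tag{2.5}$$
By (1.1), $T_i$ is nondecreasing, and $T_i(s)-g_i-s$ is nonincreasing with values in $[-a,a]$.

*Step 1: sliding one level under another.* Fix a shift $z$. Put $\delta'=2\delta_N+a\kappa/R$ and $\tau=\omega(|z|/N)+\delta'$. Join $0$ to $z$ by unit steps $z_0,z_1,\dots$ with $|z_m|\le|z|$. We claim that
$$H^t(\cdot+z_m)\ge H^{t+\tau}-\delta'.\tag{2.6}$$
For $m=0$ this holds because the level sets are nested. If it holds for $m$, then $b^t(\cdot+z_m)\ge b^{t+\tau}$ by the choice of $\tau$. By (2.4), this improves (2.6) to $H^t(\cdot+z_m)\ge H^{t+\tau}-2\delta_N$. One more step costs at most $a\kappa/R$, which proves the claim.

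At the end of the path we get $b^t(\cdot+z)\ge b^{t+\tau}$ for every $t$. By (2.5),
$$|T_i(s)-T_j(s)|\le\omega(|i-j|/N)+\delta'\qquad\text{for all }i,j,s.$$
The Arzelà–Ascoli argument gives a subsequence with $\max_i|T_i(s)-T(x_i,s)|\to0$, locally uniformly in $s$. The limit $T$ is continuous and has modulus $\omega$ in $x$.

*Step 2: identifying $T$.* Fix $x$ and let $\theta(s)=T(x,s)-g(x)$. This is a continuous nondecreasing map onto $\mathbb R$. Suppose $\theta(s)<\tau<\theta(s')$. Put $t=g(x)+\tau$ and take pixels $i$ with $x_i\to x$. For large $N$, in the window of $i$,
$$\{\xi>s'\}\subset\{u>t\}\subset\{\xi>s\}.$$
Lemma 2.3 gives $-P(s')-o(1)\le H^t(i)\le-P(s)+o(1)$. Since $T_i(s)\le t<T_i(s')$, (2.5) yields
$$s-P(s')\le\tau\le s'-P(s).\tag{2.7}$$

Call $\tau$ regular if $\theta$ takes this value at only one point $s(\tau)$. All but countably many $\tau$ are regular. Letting $s\uparrow s(\tau)$ and $s'\downarrow s(\tau)$ in (2.7) gives $q(s(\tau))=\tau$. Now $s(\tau)$ increases with $\tau$, whereas $q$ decreases on $[-\alpha,\alpha]$. So at most one regular value is taken on this interval, and $\theta$ is constant there.

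For regular $\tau<\theta(0)$ we therefore have $s(\tau)<-\alpha$. Hence $\tau<\gamma$ and $\{\theta>\tau\}=\{\psi_+>\tau\}$. For regular $\tau>\theta(0)$ we have $s(\tau)>\alpha$. Hence $\tau>-\gamma$ and $\{\theta>\tau\}=\{\psi_->\tau\}$. Since $\psi_-\le\psi_+$, it follows that
$$|\theta(0)|\le\gamma,\qquad \theta=\operatorname{median}\{\theta(0),\psi_-,\psi_+\}.$$

Put $v(x)=T(x,0)$. For large $|s|$, $T(x,s)-g(x)-s=-P(s)$, which tends to $\mp a$ as $s\to\pm\infty$. The functions $T_i(s)-g_i-s$ are monotone with values in $[-a,a]$, so the convergence is uniform over all $s\in\mathbb R$. Taking $s=\xi_i$ finishes the proof. □

To show that $v$ is a leveling, we construct small stable sets that can be moved.

**LEMMA 2.5.** *Let $\gamma>0$ and $0<h\le1$. There is a function $\beta:\mathbb Z^d\to[-\infty,\infty)$, equal to $-\infty$ for $|j|>CR/h$, such that*
$$\beta=h+k*P(\beta)\ \text{ wherever $\beta$ is finite},\qquad \alpha<\beta_0=\max\beta\le s_h.$$

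*Proof.* Let $V(y)=\int_0^y(P^{-1}(w)-w)\,dw$ for $|y|<a$. This function is even and $V'(P(s))=q(s)$, so it attains its minimum at $P(s_0)=s_0$. Let $Q=\{|j|\le LR\}$, where $L$ is a positive integer. Minimize
$$F(y)=\sum_{j\in Q}\big(V(y_j)-hy_j\big)+\frac14\sum_{i,j\in\mathbb Z^d}k(i-j)(y_i-y_j)^2$$
subject to $|y_j|\le P(a+1)$ on $Q$ and $y_j=-a$ elsewhere.

The partial derivative in $y_j$ is $P^{-1}(y_j)-h-(k*y)_j$. It is nonpositive at the lower constraint and nonnegative at the upper one, so it vanishes at a minimizer. Thus $\beta=P^{-1}(y)$ solves the equation on $Q$. At a maximum point the equation gives $q(\max\beta)\le h$, so $\max\beta\le s_h$.

If $\max\beta\le\alpha$, then $F(y)\ge|Q|(\min V-hP(\alpha))$. On the other hand, at most a fraction $d/L$ of $Q$ interacts with its complement. The competitor equal to $P(s_0)$ on $Q$ therefore gives
$$F(y)\le|Q|\big(\min V-hP(s_0)+2a^2d/L\big).$$
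Since $s_0>\alpha$, these bounds are incompatible for a suitable $L\le C/h$. Finally, translate a maximum point to the origin. □

Define the *droplet* at a pixel $p$ by $D_p=X[\beta(\cdot-p)]$. Then
$$\xi_p\ge-\alpha\ \Rightarrow\ p\in D_p,\qquad D_p\subset\{j:|j-p|\le CR/h,\ \xi_j>-s_h\}.\tag{2.8}$$
By (2.3) and (L), almost surely, for each rational $h\in(0,1]$ and all large $N$,
$$H[D_p](j)\ge(k*P(\beta))(j-p)-h\qquad\text{for all }p,j.\tag{2.9}$$
Since $k*P(\beta)$ is $(a\kappa/R)$-Lipschitz, the equation for $\beta$ then gives
$$\xi_j+H[D_p](j)>-2h-a\kappa|p-p'|/R\qquad\text{for }j\in D_{p'}.\tag{2.10}$$
In particular, $D_p$ is stable at level $t$ if $g\ge t+2h$ on $D_p$.

*Proof of Theorem 2.1.* We work on the event where Lemma 2.3 and (2.9) hold. If $\gamma=0$, Lemma 2.4 proves everything, so let $\gamma>0$. Consider sticking points with $\|u-U[v]\|_\infty\to0$ along a subsequence, as in Lemma 2.4.

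For large $N$, every window contains a pixel with $|\xi_j|\le\alpha/2$, by Lemma 2.3. At such a pixel $U[v]_j=v(x_j)$. Hence:

(∗) If $\{u>t\}$ contains all pixels with $\xi_j>-\alpha$ in a sequence of windows shrinking to $x$, then $v(x)\ge t$.

*Step 1: $v$ is a leveling.* Suppose $v(x)<g(x)$. Take a small open cube $O\ni x$ with $\sup_Ov<\inf_Og$. Let $y,y'\in O$ and $t<v(y)$. Choose a rational $h\in(0,1]$ with $g>t+3h$ on $O$.

If $x_p\to y$ and $j\in D_p$, then $\psi_+(\xi_j)\ge q(-s_h)=-h$. So $U[v]_j\ge\min\{v(x_j),g_j-h\}$, and $D_p\subset\{u>t\}$ for large $N$.

Since $u$ is a sticking point, (2.2) and (2.10) pass this inclusion from $p$ to any adjacent $p'$, provided $D_{p'}$ lies over $O$ and $a\kappa/R\le h$. By such steps we reach every pixel of a window shrinking to $y'$. Then (2.8) and (∗) give $v(y')\ge t$. Thus $v$ is constant on $O$. The case $v(x)>g(x)$ is symmetric, so $v\in\mathcal L$.

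We record a property of every leveling $v$:

(∗∗) If $g>t$ along a path and $v>t$ at one of its points, then $v>t$ along the whole path.

Indeed, $v$ is locally constant at the points of the path where $v\le t$, so both $\{v>t\}$ and $\{v\le t\}$ are relatively open.

*Step 2: proof of (b).* Now let $u$ be the end point of an iteration started from $r$. It suffices to show $v=\operatorname{Lev}(\rho)$ for every subsequential limit $v$. By symmetry, we need only $v\ge\operatorname{Lev}(\rho)$.

If $t<\min\{r(y),g(y)\}$, then for small $h$ and large $N$ the droplets near $y$ are stable at level $t$ and lie in the initial level set. By Lemma 2.2 and (∗), $v(y)\ge t$. Since also $v\ge g-\gamma$,
$$v\ge\max\{g-\gamma,\min\{r,g\}\}=\min\{\rho,g\}.$$
By (∗∗), $v\ge v^-$ everywhere. Fix $x$.

*Case 1: $\rho(x)\le g(x)$ or $v^+(x)=g(x)$.* Since $v^-=g$ wherever $\rho\ge g$, we have $\operatorname{Lev}(\rho)(x)=v^-(x)$, and we are done.

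*Case 2: $v^+(x)>g(x)$.* Take $g(x)<t<t'<v^+(x)$, and let $A$ be the component of the open set $\{g<t'\}$ containing $x$. By the definition of $v^+$, we have $\rho>t'>g$ on $A$. Hence $r>t'$ and $g+\gamma>t'$ on $A$. On $\partial A$, which may be empty, $g=t'$ and $r\ge t'$. Choose a rational $h\in(0,1]$ with $2h<t'-t$, and let
$$S=\{j:x_j\in A,\ \xi_j>-\alpha\}\ \cup\bigcup_{\operatorname{dist}(x_p,\partial A)\le R/N}D_p .$$
For large $N$, these droplets are stable at level $t$, and $r>t$ on $S$.

Let $j$ belong to the first part of $S$. By (2.8), $S$ contains every pixel $p$ in the window of $j$ with $\xi_p>-\alpha$. Therefore
$$f_j+H[S](j)>g_j-\alpha+P(\alpha)-\delta_N=g_j+\gamma-\delta_N>t.$$
So $S$ is stable at level $t$. Lemma 2.2 and (∗) give $v(x)\ge t$. Hence $v(x)\ge v^+(x)$, and (b) follows.

*Step 3: proof of (a).* By Lemma 2.4 and Step 1, the largest distance from a sticking point to $U[\mathcal L]$ tends to $0$.

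Conversely, let $r\in\mathcal L$, so that $\rho=r$. Constant paths and (∗∗) give $\min\{r,g\}\le v^-\le r$. With the symmetric bounds on $v^+$, this gives $\operatorname{Lev}(r)=r$. By (b), $U[r]$ is approximated by sticking points.

Step 2 also shows that $r$ is a limit of the kind produced by Lemma 2.4, so it has modulus $\omega$. Thus $\mathcal L$ is totally bounded. Since $U$ is $1$-Lipschitz, the approximation is uniform over $\mathcal L$. □

## 3. Applications

### 3.1. Solving ROF from the noisy data

Here we assume only (K) and (N), so the numbers $g_i$ are arbitrary. Put
$$\psi(s)=\operatorname{median}\{0,\psi_-(s),\psi_+(s)\}=\begin{cases}0,&|s|\le s_0,\\ q(s),&|s|\ge s_0,\end{cases}$$
so that $U[g]_i=g_i+\psi(\xi_i)$.

Let $0<\varepsilon\le\frac12$ and $\ell=C_0R\varepsilon^{-1}\log(1/\varepsilon)$, where $C_0=C_0(d,\kappa,a,\varphi)$ is sufficiently large. We consider a pixel $i$ under the conditions
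$$N>4\ell,\qquad |g_j-g_i|\le\varepsilon\quad\text{for }|j-i|\le\ell.\tag{3.1}$$
In the proofs we normalize $i=0$ and $g_0=0$, and write $B(r)=\{|j|\le r\}$.

**LEMMA 3.1.** *Under (3.1), $|u_i^*-g_i-\psi(\xi_i)|\le3\varepsilon$ with probability at least $1-C\ell^de^{-c\varepsilon^2R^d}$.*

*Proof.* The optimality condition for (1.2) is
$$u_j^*+a\sum_lk(j-l)z^*_{jl}=f_j,\qquad z^*_{jl}=-z^*_{lj}\in\operatorname{Sign}(u_j^*-u_l^*),$$
where $\operatorname{Sign}$ is the subdifferential of $|\cdot|$. We show that $\psi(\xi)$ nearly satisfies this condition.

For $s\ne0$ let $\chi(s)=(s-\psi(s))/|P(s)|$. This function is odd, satisfies $|\chi|\le1$, and equals $\operatorname{sign}s$ for $|s|\ge s_0$. Almost surely the $|\xi_j|$ are distinct and nonzero. Set $z_{jl}=-z_{lj}=\chi(\xi_j)$ when $|\xi_j|>|\xi_l|$. Then $z_{jl}\in\operatorname{Sign}(\psi(\xi_j)-\psi(\xi_l))$, and the symmetry of the noise gives
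$$a\,\mathbb E[z_{jl}\mid\xi_j]=\chi(\xi_j)|P(\xi_j)|=\xi_j-\psi(\xi_j).$$
Apply (2.3) conditionally on $\xi_j$. With the stated probability, $e=\psi(\xi)-u^*$ satisfies
$$e_j\le2\varepsilon+a\sum_lk(j-l)(z^*_{jl}-z_{jl})\qquad\text{for all }j\in B(\ell).\tag{3.2}$$

Let $A=\{e>3\varepsilon\}$ and $A_m=A\cap B(mR)$. If $j\in A$ and $l\notin A$, then $z^*_{jl}\le z_{jl}$, because $\operatorname{Sign}$ is monotone. Sum (3.2) over $A_m$, where $mR\le\ell$. Pairs inside $A_m$ cancel, leaving
$$\varepsilon|A_m|\le2a\sum_{j\in A_m}\ \sum_{l\in A_{m+1}\setminus A_m}k(j-l).$$
If $0\in A$, the case $m=0$ gives $|A_1|\ge\varepsilon R^d/(2a\kappa)$. In general we get $|A_{m+1}|\ge(1+\frac\varepsilon{2a})|A_m|$. This contradicts $|A_m|\le(3mR)^d$ for some $m\le C\varepsilon^{-1}\log(1/\varepsilon)$. Thus $e_0\le3\varepsilon$, and the other bound is symmetric. □

The checkerboard of [1] extends to large windows as follows. Divide $\Lambda$ into at most $\kappa R^d$ classes, so that distinct pixels of a class are more than $R$ apart. Greedy coloring achieves this if $\kappa\ge3^d$, as we may assume. A *sweep* updates each class once, in any order. Let $u^{(n)}$ be the result of $n$ sweeps from $u^{(0)}=f$.

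**THEOREM 3.2.** *Assume (K), (N), (3.1) and $W\varphi(0)\ne\lambda$. With probability at least $1-C\ell^{2d}e^{-c\varepsilon^2R^d}$,*
$$|u_i^{(n)}-u_i^*|\le8\varepsilon\qquad\text{for all }n\ge C\log(1/\varepsilon).$$

*Proof.* By Lemma 3.1 and symmetry, it suffices to prove $u_0^{(n)}>\psi(\xi_0)-5\varepsilon$.

For constants $b\in[-\infty,\infty)$ put $G_b=\{j:\xi_j\ge-b\}$. Apply (2.3) to $O(1/\varepsilon)$ quantiles of the noise and use monotonicity. With the stated probability,
$$H[G_b](j)>P(b)-\varepsilon\qquad\text{for all $b$ and all }j\in B(\ell).\tag{3.3}$$
If $\gamma>0$, we may likewise assume (2.9) with $h=\varepsilon$ for $p,j\in B(\ell)$. Note that Lemmas 2.2 and 2.5 do not use (L).

*Step 1: one sweep.* Suppose $b\le b'\le P(b)-t-3\varepsilon$, and that $\{u>t\}\supset G_b\cap B(r)$ with $r\le\ell$. We claim that after a sweep,
$$\{u>t\}\supset G_{b'}\cap B(r-CR/\varepsilon).\tag{3.4}$$
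A class has at most $2^d$ pixels in any window, so its weight there is at most $2^d\kappa R^{-d}$. Split the sweep into consecutive groups of $\lceil\varepsilon R^d/(2^{d+1}a\kappa)\rceil$ classes, the last possibly smaller. There are at most $C/\varepsilon$ groups.

Suppose $\{u>t\}\supset G_b\cap B(r')$ when a group begins, with $r'\le r$. When a pixel $j\in G_{b'}\cap B(r'-R)$ is updated in this group, its neighbors already updated in the group weigh at most $\varepsilon/(2a)$. By (3.3),
$$f_j+H[\{u>t\}](j)>(-\varepsilon-b')+(P(b)-\varepsilon)-\varepsilon\ge t.$$
So its new value exceeds $t$. Since $G_b\subset G_{b'}$, we have $\{u>t\}\supset G_b\cap B(r'-R)$ when the group ends. Induction over the groups proves (3.4).

*Step 2: logarithmically many sweeps.* Fix $b\in\mathbb R$ and $t\le-q(b)-4\varepsilon$. Define
$$b_{m+1}=\min\{b,\ P(b_m)+q(b)+\varepsilon\}$$
in either of two cases.

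*Case 1:* $b_0=-\infty$, and either $b\le-s_0$ or $\gamma=0$.

*Case 2:* $b_0=0$, $\gamma>0$ and $b\ge s_0$.

In both cases $q\le q(b)$ between $b_0$ and $b$. So $b_m$ is nondecreasing, and Step 1 applies to each pair $b_m,b_{m+1}$. Also,
$$b-b_{m+1}=\big(P(b)-P(b_m)-\varepsilon\big)_+\le2a .$$
Since $W\varphi(0)\ne\lambda$, we have $P'(s)\le P'(s_0)<1$ for $|s|\ge s_0$. In Case 1, therefore, $b_m=b$ after $O(\log(1/\varepsilon))$ steps. The same holds in Case 2 once $b_m\ge s_0$. Before that, the concavity of $-q$ on $[0,s_0]$ gives
$$b_{m+1}\ge\min\big\{s_0,\ b_m+\varepsilon+c\min\{b_m,s_0-b_m\}\big\},$$
so $s_0$ is also reached in $O(\log(1/\varepsilon))$ steps.

Thus there are $n_1\le C\log(1/\varepsilon)$ and $r_1\le Cn_1R/\varepsilon$, independent of $b$ and $t$, such that for all $n\ge0$ and $r\le\ell$,
$$\{u^{(n)}>t\}\supset G_{b_0}\cap B(r)\ \Longrightarrow\ \{u^{(n+n_1)}>t\}\supset G_b\cap B(r-r_1).\tag{3.5}$$
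If $\gamma=0$ or $\xi_0\ge s_0$, use Case 1 with $b=-\xi_0$. The hypothesis of (3.5) is then empty, and we get $u_0^{(n)}>\psi(\xi_0)-4\varepsilon$ for all $n\ge n_1$.

*Step 3: persistence.* It remains to treat $\gamma>0$ and $\xi_0<s_0$. Initially, $f>-5\varepsilon$ on $G_0\cap B(\ell)$. By Case 2 with $b=s_\varepsilon$,
$$\{u^{(n_1)}>-5\varepsilon\}\supset G_{s_\varepsilon}\cap B(\ell-r_1).$$
For $C_0$ large, this set contains every droplet $D_p$ with $h=\varepsilon$ and $|p|\le r_1$, by (2.8). These droplets are stable at level $-5\varepsilon$, by (2.10) with $p'=p$. Hence they remain in the level set forever, and (2.8) gives
$$\{u^{(n)}>-5\varepsilon\}\supset G_0\cap B(r_1)\qquad\text{for all }n\ge n_1.$$
Now take $b=\max\{-\xi_0,s_0\}$, so that $0\in G_b$ and $-q(b)=\psi(\xi_0)\le0$. Apply (3.5) in Case 2 with $t=\psi(\xi_0)-5\varepsilon$. It gives $u_0^{(n)}>t$ for all $n\ge2n_1$. □

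### 3.2. The cost of a bad start

**THEOREM 3.3.** *Assume (K), (N) and (L), and let $u^{(\infty)}$ be the end point of the sweeps started from $f$. Almost surely,*
$$\sup_{u\ \mathrm{sticking}}\|u-u^*\|_\infty\to\gamma,\qquad \|u^{(\infty)}-u^*\|_\infty\to0.$$
*If in addition $g$ is Lipschitz and $W\varphi(0)\ne\lambda$, then almost surely*
$$\|u^{(\infty)}-u^*\|_\infty=O\bigg(\sqrt{\frac RN\log\frac NR}+\sqrt{\frac{\log N}{R^d}}\bigg).\tag{3.6}$$

*Proof.* For fixed $\varepsilon$ and large $N$, (3.1) holds at every pixel. Lemma 3.1 and the Borel–Cantelli lemma give $\|u^*-U[g]\|_\infty\to0$. If $\gamma=0$, both limits now follow from Theorem 2.1.

Let $\gamma>0$. The second limit follows from Theorem 3.2 in the same way. For the first, we have $\|U[v]-U[g]\|_\infty\le\gamma$ on $\mathcal L$. The leveling $v=\min\{g,\max g-\gamma\}$ attains this bound in the limit, at pixels near a maximum of $g$ with $|\xi_i|\le\alpha$. Apply Theorem 2.1(a).

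For (3.6), take $\varepsilon$ to be a large multiple, depending on $g$, of the expression in parentheses. Then (3.1) holds everywhere for large $N$, and the total failure probability in Theorem 3.2 is $O(N^{-2})$. □

**REMARK 3.1.** These results require a large window and fixed weights. They do not cover the 4-, 8- and 16-neighbor stencils of [1], or patch weights computed from $f$. The symmetry of the noise and the class structure of the sweeps are both used in Theorem 3.2.

## 4. Examples

For Gaussian noise of standard deviation $\sigma$, we have $\gamma=0$ exactly when $\sigma\ge\sigma_c=W/(\lambda\sqrt{2\pi})$. Below this level,
$$\gamma=a\operatorname{erf}\Big(\sqrt{\log(\sigma_c/\sigma)}\Big)-\sigma\sqrt{2\log(\sigma_c/\sigma)}.$$
For the Laplace density $e^{-|s|/\sigma}/(2\sigma)$, we have $\gamma=a-\sigma-\sigma\log(a/\sigma)$ when $\sigma<a$, and $\gamma=0$ otherwise. In general, $\gamma>0$ exactly when $\psi$ vanishes on an interval. So false sticking points survive in the limit precisely when ROF removes the noise completely from a positive fraction of the pixels.

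Starting from a constant below $\min g-\gamma$ gives the marker $g-\gamma$. The selected leveling is the $h$-maxima transform of $g$ with $h=\gamma$ [19], although the iteration sees only the noisy image.

If $g=A\cos(2\pi x_1)$ with $A>\gamma$, starting from $0$ gives the marker $\operatorname{shrink}(g,\gamma)$. The selected leveling is $\operatorname{median}\{g,\gamma-A,A-\gamma\}$. The slopes are kept, while each crest and trough is cut by $\gamma$.

## 5. Conclusion

For continuous images, symmetric unimodal noise and large fixed windows, the sticking points of the median formula are described by the levelings of the clean image within distance $\gamma$. A continuous starting image acts as a morphological marker. Sweeps of checkerboard type started from the noisy data select the clean image itself as the leveling, and so reach the ROF minimizer in the limit.
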